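# PAC-Learnability of Recursive Determinate Programs That Must Run on Their Own

Claude

*Autonomous unpublished manuscript*

## Abstract

Džeroski, Muggleton and Russell learn recursive determinate logic programs by putting queries to the target predicate. Their guarantee concerns a hypothesis whose recursive calls are still answered by the target. This paper asks what it costs to learn a hypothesis that answers its own calls, when the target is known to be fast. Suppose the learner is given a termination ordering of height $h$, and the target has a bounded number of clauses, $c$ unnested recursive literals, and at most $w$ calls on any level of its recursion. We show that the number of queries needed, to the target and the background knowledge together, is $2^{\sqrt{h\log w\log c}}$ up to polynomial factors. The square of this quantity suffices as running time. Thus programs that never branch are polynomially learnable, while a single branching per computation raises the cost to $2^{\Theta(\sqrt h)}$. Without an ordering, fast programs with one recursive clause are polynomially learnable. Those with two are not, even under simple distributions, if one-way functions exist.

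## 1 Introduction

A recursive definition is awkward to learn because the truth of its recursive literals is unknown until the definition has been learned. Systems for inductive logic programming usually break this circle by looking the literals up among the examples, or by asking the user. Džeroski, Muggleton and Russell turned this practice into a theorem [Dzeroski et al. 1992, Theorem 3]. It states that recursive $k$-clause determinate definitions of bounded depth and arity are polynomially learnable with membership and existential queries, under the simple distributions of [Li and Vitanyi 1991]. The proof treats the target as one more background predicate.

Such a proof controls the error of the hypothesis *when its recursive literals are answered by the target*. After learning, however, the target is no longer available. The distinction is well known [Bergadano and Gunetti 1993], and Džeroski et al. warn that their hypothesis may loop or be very slow. They suggest remedies of the kind used in FOIL, which makes recursive calls descend in an ordering [Quinlan 1990].

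An ordering guarantees termination, but only after exponentially many calls. This leaves a question that does not seem to have been asked. *If the target is itself fast, and the learner has both the queries and the ordering, what does it cost to obtain a hypothesis that runs on its own?*

The answer is neither polynomial nor exponential. With $h$, $w$ and $c$ as in the abstract, and logarithms to base 2, put

$$K=2^{\sqrt{h\,\log w\,\log c}}.$$

Table 1 summarizes our results, ignoring polynomial factors.

Table 1: The cost of learning a fast program

| Ordering supplied | Target | Cost | Theorem |
|---|---|---|---|
| height $h$ | width $w$ | $K$ queries; time between $K$ and $K^2$ | 1, 2, 3 |
| none | two recursive clauses, width 1 | superpolynomial time, if one-way functions exist | 4(a) |
| polynomial height | width 2, background code public | superpolynomial time, if unique signatures exist | 4(b) |
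| none | one recursive clause | polynomial time | 5(a) |
| additive | any width | polynomial time | 5(b) |

The square root has a simple source. Queries reveal which recursive calls are sufficient, but not which are cheap. By looking $\lambda$ levels ahead, at cost $c^\lambda$, one can find a way through those levels that leaves only $w$ calls outstanding. Repeating this produces $w^{h/\lambda}$ calls, and $K$ balances the two costs. Our lower bound shows that no learner does better.

Efficiency has been studied from two other directions. In speedup learning a teacher shows the learner the steps of good solutions [Tadepalli and Natarajan 1996], whereas our learner sees only answers. The system of [Cropper and Muggleton 2019] searches for programs of minimal cost and converges to them given enough examples. Our concern is the amount of work that any learner needs.

Section 2 gives definitions and prior results, and section 3 illustrates them. Section 4 describes the learning algorithm, and section 5 proves the upper and lower bounds. Section 6 explains why the usual benchmark programs escape the lower bounds. Section 7 lists what remains open. The cryptographic facts we use are in the appendix.

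## 2 Recursive determinate programs

Constants are strings of length at most $N$. The background knowledge $\mathcal B$ has $l$ predicates, including equality. All predicates, including the target $p$, have arity at most $j$.

**Definition 1** Queries:
*A query is an atom with some arguments bound to constants. The reply gives the binding of the other arguments if exactly one makes the atom true, and is "none" or "several" otherwise. It is a membership query if all arguments are bound, and an existential query if not. $\mathcal B$ is efficient if queries to it are answered in time polynomial in $N$.*

These replies carry all the information that the algorithm of Džeroski et al. uses. We assume throughout that $\mathcal B$ is efficient.

Write the target as $p(X,Y)$, where $X$ is a tuple of input variables and $Y$ is a possibly empty tuple of output variables.

**Definition 2** Programs:
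*A program has at most $k$ function-free clauses, containing at most $c$ recursive literals in all. Each clause has the form*

$$p(X,Y)\leftarrow G,\ p(U_1,Z_1),\ldots,p(U_r,Z_r),\ H\qquad(r\ge 0),$$

*subject to the following conditions.*

- *The guard $G$ and the tail $H$ are conjunctions of background literals.*
- *The variables in the $U$'s occur in $X$ or $G$, the $Z$'s consist of distinct new variables, and the variables in $Y$ occur in $X$ or the body.*
- *The clause is determinate: once $X$ is bound and the preceding literals are satisfied, each background literal has at most one binding for its new variables.*
- *Every variable has depth at most $i$. Those in $X$ have depth zero, and a new variable is one deeper than the deepest old variable in the literal introducing it.*

*We require that each input $x$ has at most one output. We denote it by $f(x)$, with $f(x)=\bot$ if there is none.*

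The second condition excludes nested recursion, in which the output of one call feeds another. If $Y$ is empty, $f(x)$ simply records whether $p(x)$ holds. The numbers $i,j,k$ and $c\ge2$ are constants.

**Definition 3** Call trees:
*The call tree of $x$ has root $x$. A node $y$ has one child for each recursive literal of each clause whose guard holds at $y$, namely the input passed to that literal. A program has width $w$ if no level of any call tree has more than $w$ nodes.*

All our targets have finite call trees, so $f(x)$ can be computed from the leaves upwards.

**Definition 4** Rankings:
*A ranking of height $h$ is a polynomial-time function $\rho$ from inputs to $\{0,\ldots,h\}$ that is smaller at each child than at its parent, in every call tree. It is additive if $\sum_{y'}(\rho(y')+1)\le\rho(y)$ for every $y$, where $y'$ ranges over the children of $y$.*

**Definition 5** Learning:
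*A learner receives random labelled examples and may query $\mathcal B$ and $p$. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$. The hypothesis may be any procedure that queries $\mathcal B$, but it may not query $p$. The query cost is the number of examples and queries used by the learner, plus the number of queries used by one run of the hypothesis, in the worst case. The time cost is defined likewise.*

The learner knows the numerical parameters. "Polynomial" means polynomial in $N,l,1/\epsilon,\log(1/\delta)$ and, where they are given, $h$ and $w$. Our upper bounds hold for every distribution.

The closest prior results are Cohen's. A single determinate clause of constant depth, with a constant number of recursive literals having no output variables, is learnable from equivalence queries. A base clause can be added if an oracle says which atoms it covers [Cohen 1995a]. From examples alone, two-clause programs are as hard to predict as DNF, and unboundedly many clauses or recursive literals make prediction cryptographically hard [Cohen 1995b].

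In Cohen's setting each example comes with a database of polynomial size. Only polynomially many calls are then possible, and tabling makes every such program fast. Our question arises from the efficient background knowledge of Džeroski et al., which may describe exponentially many objects.

## 3 Example

The following program tests whether list $A$ is a subsequence of list $B$. Here $components(A,A_1,A_2)$ says that $A$ has head $A_1$ and tail $A_2$.

$sub(A,B)\leftarrow null(A).$

$sub(A,B)\leftarrow components(A,A_1,A_2),\ components(B,B_1,B_2),\ A_1=B_1,\ sub(A_2,B_2).$

$sub(A,B)\leftarrow components(A,A_1,A_2),\ components(B,B_1,B_2),\ A_1\ne B_1,\ sub(A,B_2).$

We have $k=3$ and $c=2$, and the length of $B$ is a ranking. The guards of the recursive clauses exclude each other, so the width is 1.

Now delete the literal $A_1\ne B_1$. The new program defines the same relation and obeys the same ranking, so no example or query distinguishes the two. Yet on the lists $A=a^nb$ and $B=a^{2n}$, its call tree has $2^n$ nodes on level $n$. A learner must therefore recover the effect of literals that have no influence on any answer.

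## 4 Learning to plan recursive calls

We begin with the propositional features of [Dzeroski et al. 1992]. Fix a bounded list of variables, and call them *terms* of depth zero. A deeper term is formed by filling some arguments of a background predicate with terms, filling the others with new variables, and selecting one new variable. Its value is that variable's binding if the query has a unique answer, and is undefined otherwise. A *feature* is a background predicate applied to terms. It is false if one of them is undefined.

We use only terms of depth at most $i$. There are then polynomially many terms and features, each evaluated with a constant number of queries. Replacing the variables of a determinate conjunction by their terms, from left to right, turns it into an equivalent conjunction of features.

Terms and features over $X$ are called *input* terms and features. A *skeleton* is a list $\tau_1,\tau_2,\ldots$ of at most $c$ tuples of input terms. The *true* skeleton lists the inputs of the target's recursive literals. There are polynomially many skeletons, and the learner tries them in turn. Let $S(x)$ be the set of indices of the recursive literals in those clauses of the target whose guards hold at $x$.

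A *rule* is a pair $(C,S)$, where $C$ is a set of at most $k$ input features and $S$ is a set of indices in the skeleton. It *applies* at $x$ if all features in $C$ are false at $x$, and $\tau_r(x)$ is defined for all $r\in S$. For the true skeleton, call the rule *sound* if $S(x)\subseteq S$ wherever it applies. The next lemma rests on the familiar conversion of $k$-term DNF to $k$-CNF [Pitt and Valiant 1988].

**Lemma 1** *For the true skeleton and every $x$, some sound rule $(C,S(x))$ applies at $x$.*

**Proof:** Form $C$ by taking one false feature from each guard that fails at $x$. Wherever these features are all false, those guards fail again, so the rule is sound. The calls indexed by $S(x)$ are defined at $x$ because their guards hold. □

Each rule has its own *predictor*, which combines the results of its calls. A *record* is a tuple $(x,z_1,z_2,\ldots)$ in which each $z_r$ is an output or $\bot$. Record terms and features are formed over all these components, those of $\bot$ being undefined, and we add the features "$z_r\ne\bot$". The *true record* of $(C,S)$ at $x$ has $z_r=f(\tau_r(x))$ for $r\in S$, and $z_r=\bot$ otherwise.

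Each clause body is a conjunction of record features, and its output is a tuple of record terms. If $S(x)\subseteq S$, the conjunction holds on the true record exactly when the clause succeeds at $x$. Its output is then $f(x)$.

A predictor holds all *entries* $(E,o)$, where $E$ is a set of at most $k$ record features and $o$ is an output tuple of record terms or $\bot$. Each entry has a level, initially zero. An entry applies to a record if all features in $E$ are false. The predictor takes the first applicable entry of lowest level and returns the value of $o$, or $\bot$ if this is undefined. To *correct* the predictor is to raise the level of that entry by one. This is the standard on-line algorithm for decision lists (see [Blum 1998]). Let $M$ be $k+1$ times the number of entries.

**Lemma 2** *Suppose the predictor of a sound rule is corrected only when it fails to return $f(x)$ on the true record at an input $x$ where the rule applies. Then it is corrected at most $M$ times.*

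**Proof:** Call $(E,o)$ *good for* a set $A$ of clauses if $E$ contains a feature from the body of each clause outside $A$, and $o$ is the output of a clause in $A$, or $\bot$ if $A$ is empty. We show by induction that an entry good for $A$ never rises above level $|A|$.

Consider a true record at $x$, and let $A_x$ be the set of clauses that succeed at $x$. Some entry good for $A_x$ applies, so the entry used has level at most $|A_x|\le k$. Suppose the entry used is good for $A$ and has level $|A|$. Since it applies, $A_x\subseteq A$. Since $|A|\le|A_x|$, the two sets are equal. The prediction is therefore right, and the entry is not raised.

Only entries of level at most $k$ are ever used, so each is raised at most $k+1$ times. □

The learner keeps a set $R$ of surviving rules. An *evaluator* is a procedure that, given $x$, either gets *stuck* or builds a finite tree with root $x$. Each node $y$ of the tree carries a rule $(C,S)\in R$ that applies at $y$, and has children $\tau_r(y)$ for $r\in S$. Values are computed from the leaves upwards. A node receives the value returned by its rule's predictor on the record formed from the node and its children's values.

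Our main evaluator uses the ranking and a parameter $\lambda\ge1$. A rule is *available* at $y$ if it is in $R$, applies at $y$, and satisfies $\rho(\tau_r(y))<\rho(y)$ for all $r\in S$. A *plan* at $x$ is a tree obtained from $x$ by expanding every node of depth less than $\lambda$ with an available rule. Its nodes of depth $\lambda$ are *open*.

**Algorithm 1** (evaluation of $x$)

1. Find a plan at $x$ with at most $w$ open nodes. If none is found, the whole evaluation is stuck at $x$.
2. Evaluate each open node recursively.
3. Compute the values of the other nodes with their predictors, and return the value of $x$.

**Algorithm 2** (learning)

For each skeleton, let $R$ contain all rules, with fresh predictors, and repeat the following *round*.

1. Draw $q$ examples. Run the evaluator on each of their inputs $x$, and obtain $f(x)$ by a query.
2. If every run returns $f(x)$, output the current evaluator and stop.
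3. If some run is stuck, go to the next skeleton.
4. Otherwise take a run whose answer is wrong.
   - Using queries to $p$, descend through wrong nodes to one whose children are all right.
   - Correct the predictor at that node.
   - Delete its rule from $R$ if it has now been corrected more than $M$ times.

The descent in step 4 is contradiction backtracing [Shapiro 1983], and the use of fresh test samples follows [Angluin 1988]. The hypothesis accepts $p(x,y)$ when the evaluator returns $y$.

**Lemma 3** *Suppose the evaluator is never stuck when the skeleton is true and $R$ contains all sound rules. Then algorithm 2 stops with an output within a polynomial number $J$ of rounds. For $q=\lceil\epsilon^{-1}\ln(2J/\delta)\rceil$, the error exceeds $\epsilon$ with probability at most $\delta/2$.*

**Proof:** For each skeleton, every round but the last makes a correction, and each rule receives at most $M+1$ corrections. This gives the bound $J$. Corrections are made only on true records, so by lemma 2 no sound rule is deleted. Hence the true skeleton is never abandoned.

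An evaluator that is wrong or stuck with probability more than $\epsilon$ passes a round with probability at most $e^{-\epsilon q}\le\delta/(2J)$. A union bound over the rounds completes the proof. □

## 5 Results

**Theorem 1** *Given a ranking of height $h$, programs of width $w$ are learnable at time cost $K^2$ times a polynomial. Only polynomially many examples and queries to $p$ are used.*

**Proof:** Use algorithms 1 and 2. Suppose the skeleton is true and $R$ contains all sound rules. By lemma 1, the target's call tree at any $x$, cut off at depth $\lambda$, can be labelled as a plan. It has at most $w$ open nodes.

A plan with the fewest open nodes is found by computing $V_\lambda(x)$ from

$$V_0(y)=1,\qquad V_{d+1}(y)=\min_{(C,S)\text{ available at }y}\ \sum_{r\in S}V_d(\tau_r(y)),$$

where an empty minimum is infinite. This examines at most $2c^\lambda$ nodes, at polynomial cost each. So lemma 3 applies. A round makes at most $q+c(h+1)$ queries to $p$.

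An open node of a plan at $x$ has rank at most $\rho(x)-\lambda$. One evaluation therefore invokes algorithm 1 at most $(h+1)w^{h/\lambda}$ times. The time cost is a polynomial times $c^\lambda w^{h/\lambda}$. For

$$\lambda=\max\left(1,\left\lceil\sqrt{h\log w/\log c}\,\right\rceil\right)$$

we have $c^\lambda\le cK$ and $w^{h/\lambda}\le K$. □

In particular, programs of width 1 are polynomially learnable from a ranking.

If only queries are counted, the product $c^\lambda w^{h/\lambda}$ can be replaced by a sum, because the learner need look ahead only polynomially often. The proof uses halving with random samples of the surviving candidates, an idea from [Bshouty et al. 1996].

**Theorem 2** *Given a ranking of height $h$ and any $\lambda\ge1$, programs of width $w$ are learnable at query cost $c^\lambda+w^{h/\lambda}$ times a polynomial. The hypothesis runs in time $w^{h/\lambda}$ times a polynomial. The learner's computation between queries is not restricted.*

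**Proof:** A *controller* $\gamma$ is a list of at most $k$ pairs $(G,S)$, where $G$ is a conjunction of input features and $S$ is a set of indices. Let $S_\gamma(y)$ be the union of those $S$ whose $G$ holds at $y$. There are at most $2^b$ controllers, with $b$ polynomial.

Say that $\gamma$ *works* at $x$ if a plan at $x$ can be built by expanding each node $y$ with an available rule of the form $(C,S_\gamma(y))$, and this plan has at most $w$ nodes on every level. The nodes do not depend on which such rules are chosen. Whether $\gamma$ works can thus be tested, and the plan built, in polynomial time. If the skeleton is true and $R$ contains all sound rules, the controller formed from the target's guards works everywhere, by lemma 1.

For each skeleton, keep a set $\Gamma$ that initially contains all controllers. Modify the algorithms as follows.

- At the start of each round, draw $n_0$ controllers independently and uniformly from $\Gamma$. They become part of the evaluator.
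- In step 1 of algorithm 1, use the plan of the first drawn controller that works.
- In step 3 of algorithm 2, take an input $x$ at which a run was stuck. Evaluate the rank and all input terms and features at the at most $2c^\lambda$ nodes reachable from $x$ by at most $\lambda$ calls. Delete from $\Gamma$ every controller that does not work at $x$. Go to the next skeleton if $\Gamma$ is empty, and otherwise start a new round.

As before, sound rules survive. So does the target's controller, and the true skeleton is never abandoned.

There are at most $2^{j(N+1)}$ inputs. Hence, except with probability $2^{j(N+1)-n_0}$, the draw contains a working controller for *every* input at which at least half of $\Gamma$ works. In that case a stuck round deletes more than half of $\Gamma$, which can happen at most $b+1$ times per skeleton.

Increase $J$ by $b+1$ for each skeleton, define $q$ from this $J$, and stop after $J$ rounds. Take $n_0=j(N+1)+\lceil\log(2J/\delta)\rceil$. With probability at least $1-\delta/2$ all draws have the stated property, and a hypothesis is output. The probability of outputting one with error above $\epsilon$ is at most $\delta/2$, as in lemma 3.

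An evaluation builds at most $(h+1)w^{h/\lambda}$ plans, each in polynomial time. A round makes $q$ evaluations and at most one exploration of $2c^\lambda$ nodes. The bounds follow. □

All our lower bounds use programs of one shape. A *machine* has a set of states and total functions $next_0,\ldots,next_{c-1}$ on them. Each state either *halts* (accepting or rejecting), *forks*, or *reads* a position $t\in\{1,\ldots,L\}$. Besides equality, its background knowledge consists of the following predicates.

- $accept(X)$ holds at the accepting states.
- $next_b(X,X')$ is the graph of $next_b$.
- $go_b(X)$ holds at reading states, and also at forking states if $b\in\{0,1\}$.
- $skip_t(X)$ holds unless $X$ reads position $t$.

For a string $s\in\{0,\ldots,c-1\}^L$, the program $P_s$ has the $c+1$ clauses

$$p(X)\leftarrow accept(X).$$

$$p(X)\leftarrow go_b(X),\ next_b(X,X'),\ \bigwedge_{t:\,s_t\ne b}skip_t(X),\ p(X').\qquad(0\le b<c)$$

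At a state reading $t$, it calls $next_{s_t}$ only. At a forking state it takes the disjunction of $next_0$ and $next_1$. The depth is 1, the arity is at most 2, and each new variable has exactly one binding.

Constants not otherwise mentioned are rejecting states of rank zero, fixed by every $next_b$. We make two of them accepting instead. The queries $accept(X)$ and $p(X)$ with $X$ unbound then always receive the reply "several", as do $go_b(X)$ and $skip_t(X)$ in our machines. We write $\langle\rangle$ for the empty word.

**Theorem 3** *Let $w\ge2$ and $d=\lceil\log w\rceil$, and let $\lambda,m\ge1$ be integers with $m(\lambda+d)\le h$. There is a family of backgrounds and programs $P_s$, with $N,l=O(h)$, a common ranking of height $h$, and at most $w$ leaves in every call tree, for which the following holds. If a learner achieves $\epsilon=\delta=1/8$ with $Q_1$ examples and queries, and its hypothesis makes at most $Q_2$ queries, then*

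$$Q_1+Q_2>c^\lambda/16\qquad\text{or}\qquad Q_2>w^m/16.$$

**Proof:** Let $W\subseteq\{0,1\}^*$ be the set of leaves of a binary tree with $w$ leaves and depth $d$, in which every internal node has two children. A *block* is a *guess* in $\{0,\ldots,c-1\}^\lambda$ followed by a word of $W$.

A state is a pair $(u,v)$, where $u\in\{0,\ldots,c-1\}^\lambda$ is an index and $v$ is a prefix of a sequence of $m$ blocks. The function $next_b$ appends $b$ to $v$ if the result is a state, and otherwise does nothing. The *address* of $v$ is $v$ with all guess symbols erased.

Take $L=\lambda$, a string $s$, and a table $a$ assigning to each index either a word in $W^m$ or the symbol $*$. Let $g(u,v)$ be true if $a(u)\ne*$ and the address of $v$ is a prefix of $a(u)$. The states are classified as follows.

- If $v$ consists of $m$ complete blocks, the state halts.
- If $v$ ends with a complete guess, and that guess is $s$, the state halts. Call it a *shortcut*.
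- If $v$ consists of fewer than $m$ complete blocks and $t-1$ further symbols, where $1\le t\le\lambda$, the state reads $t$.
- All other states fork.

A halting state accepts exactly when $g$ is true.

Appending a guess symbol does not change $g$, and at a fork $g$ is the disjunction of its values at the two children. Hence $P_s$ computes $g$. The function $h-|v|$ is a ranking.

From the start of a block, $P_s$ writes the guess $s$ and halts. From inside a block, it either halts or forks through part of $W$, reaching at most $w$ states at the end of the block. Every call tree therefore has at most $w$ leaves.

Let the distribution be uniform on the states $(u,\langle\rangle)$. Choose $s$ uniformly. Choose the $a(u)$ independently, each being $*$ with probability $1/2$ and otherwise uniform in $W^m$. Run the learner, and then run its hypothesis on a random $(u,\langle\rangle)$. We treat each example as a membership query at a random state. By assumption, the answer is wrong with probability at most $\epsilon+\delta=1/4$.

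Consider a second experiment in which the shortcuts fork instead of halting. Queries to $p$ are still answered by $g$, and the two runs are cut off after $Q_1$ and $Q_2$ queries. This experiment does not involve $s$. It coincides with the first until $accept$ or some $go_b$ is queried at a shortcut. A given state is a shortcut for at most one $s$, so the experiments differ with probability at most $(Q_1+Q_2)c^{-\lambda}$.

In the second experiment, each reply depends on at most one entry of the table. With probability at least $1-Q_1c^{-\lambda}$, none of the learner's queries concerned the entry of the test index $u$. Condition on this, and fix all random choices except $a(u)$.

The hypothesis can observe $a(u)$ only by querying $accept$ at a state with $m$ complete blocks. Its run for $a(u)=*$ is therefore also its run for all but at most $Q_2$ of the $w^m$ other values. The correct answer is "false" for $*$ and "true" for the others. So it errs with conditional probability at least $(1-Q_2w^{-m})/2$.

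The error probability in the first experiment is thus at least

$$\tfrac12-(2Q_1+Q_2)c^{-\lambda}-Q_2w^{-m}.$$

If both inequalities of the theorem failed, this would be at least $5/16$, a contradiction. □

The difficulty here is entirely one of efficiency. Deleting all $skip$ literals from $P_s$ gives a correct and terminating program, which the learner knows in advance.

**Corollary 1** *Fix $c\ge2$, $k\ge c+1$, $i\ge1$ and $j\ge2$. For programs of width $w$ with a given ranking of height $h$, the optimal worst-case query cost is $K$, and the optimal time cost is between $K$ and $K^2$, up to polynomial factors.*

**Proof:** For the upper bounds, use theorems 1 and 2 with the value of $\lambda$ chosen in theorem 1.

For the lower bound we may assume $w\ge2$ and $K\ge c^{d+1}$, since $c^{d+1}$ is polynomial in $w$. Put $\lambda=\lfloor\log_cK\rfloor-d$ and $m=\lfloor\log_wK\rfloor$. Both are positive, and

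$$m(\lambda+d)\le\log_wK\cdot\log_cK=h.$$

Both $c^\lambda$ and $w^m$ are at least $K/c^{d+1}$. By theorem 3 the query cost, and hence the time cost, exceeds $K/(16c^{d+1})$. □

Insisting on a hypothesis that is as fast as the target, up to a polynomial, costs considerably more.

**Corollary 2** *Let $w=2$ and $\epsilon=\delta=1/8$, with the constants as in corollary 1 and $N,l$ polynomial in $h$. The worst-case number of queries needed to learn a polynomial-time hypothesis is $2^{\Theta(h/\log h)}$.*

**Proof:** For the upper bound take $\lambda=\lceil h/\log h\rceil$ in theorem 2. Conversely, suppose $Q_2\le h^e$ for a constant $e$. Apply theorem 3 with $m=\lceil e\log h\rceil+4$ and $\lambda=\lfloor h/m\rfloor-1$. The second alternative fails, so $Q_1>c^\lambda/16-h^e$. □

Theorem 3 needs no unproved assumption, but its background knowledge is a lookup table that the learner sees only through queries. We next show that superpolynomial hardness persists when the background is a public algorithm. Cryptographic security is always against circuits of polynomial size.

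**Theorem 4** *In each of the following cases there are backgrounds $\mathcal B_n$, computed by one polynomial-time algorithm, and a family of three-clause programs $P_s$ over them that is not learnable at time cost polynomial in $n$. The parameters $N$ and $l$ are polynomial in $n$.*

*(a) If one-way functions exist, all call trees can be taken to be paths of polynomial length.*

*(b) If unique signatures exist, the programs can be taken to share a known ranking of polynomial height, with at most two leaves in every call tree.*

*The error is measured under the uniform distribution on a set of start states. The examples may be drawn from any distribution that does not depend on the target.*

**Proof:** Take $c=2$ and $\epsilon=\delta=1/8$. In both parts the appendix supplies a random secret string $\alpha$ and a polynomial-time function $pub$. Let $s$ be the concatenation $\alpha\,pub(\alpha)$, and let $L$ be its length. Call a word of length $L$ *consistent* if it has the form $\alpha'\,pub(\alpha')$.

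For a word $v$ of length at most $L$, let $v^*$ be $v$ followed by the last $L-|v|$ bits of $s$. If $|v|\ge|\alpha|$, then $v^*$ can be computed from $v$ and $pub(\alpha)$. If $|v|<|\alpha|$, then $v^*$ ends in $pub(\alpha)$.

The machines below do not depend on $\alpha$. Their functions $next_b$ are easily inverted, so all background queries are efficient. The unlabelled examples do not depend on $\alpha$ either. By averaging they can be fixed as advice, and then labelled by membership queries. It remains to simulate membership queries and to use the resulting hypothesis.

(a) Let $F$ be the function given in the appendix. The states are pairs $(u,v)$ with $u\in\{0,1\}^n$ and $|v|\le L$. The start states have $v=\langle\rangle$.

- If $|v|<L$, the state reads $|v|+1$, and $next_b$ appends $b$ to $v$.
- If $|v|=L$, then $next_b(u,v)=(u,b)$. If $v=\alpha'\,pub(\alpha')$ is consistent, the state halts, accepting when $F(\alpha',u)=1$. Otherwise it reads position 1.

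From $(u,v)$ the program moves to $(u,v^*)$. It either halts there, or continues to $(u,s)$ and halts. The call tree is a path with at most $2L+1$ nodes.

The answer at $(u,v)$ is $F(\alpha,u)$ unless $v^*$ is consistent. Suppose it is consistent. If $|v|\ge|\alpha|$, we can compute $v^*$ and the answer directly. If $|v|<|\alpha|$, then $v^*=\alpha'\,pub(\alpha')$ with $pub(\alpha')=pub(\alpha)$. By property (i) of the appendix the answer is again $F(\alpha,u)$, except for a negligible fraction of $\alpha$.

Thus $pub(\alpha)$ and an oracle for $F(\alpha,\cdot)$ suffice to run the learner. Its hypothesis then predicts $F(\alpha,u)$ for random $u$, without the oracle, with probability at least $3/4-o(1)$. This contradicts property (ii).

(b) Let signatures have length $n'$. The states are tuples $(\mu,\xi,\sigma,v)$ of bit strings, with $|\mu|=n$, $|\xi|=n'$, $|\sigma|\le n'$ and $|v|\le L$. The start states have $\sigma=v=\langle\rangle$. Let $g_\alpha(\mu,\xi,\sigma)$ be true if $\sigma$ is a prefix of $sign(\alpha,\mu)$ and $sign(\alpha,\mu)\cdot\xi=1$, where the dot is the inner product modulo 2.

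If $|v|<L$, the state reads $|v|+1$, and $next_b$ appends $b$ to $v$. Otherwise write $v=\alpha'\pi'$ with $|\alpha'|=|\alpha|$.

- If $|\sigma|=n'$, the state is fixed by $next_b$ and halts. It accepts when $verify(\pi',\mu,\sigma)$ holds and $\sigma\cdot\xi=1$.
- If $|\sigma|<n'$, then $next_b$ leads to $(\mu,\xi,\sigma b,\langle\rangle)$. If $v$ is consistent, the state halts with answer $g_{\alpha'}(\mu,\xi,\sigma)$. Otherwise it forks.

The function $(n'-|\sigma|)(L+1)+L-|v|$ is a ranking. From a state with $v=\langle\rangle$ the program writes $s$ and halts, and by uniqueness of signatures its answer is $g_\alpha$. It follows that every forking state has answer $g_\alpha$, and that every call tree has at most two leaves. Uniqueness also shows that every halting state with $\pi'=pub(\alpha)$ has answer $g_\alpha$.

A membership query with $|v|<|\alpha|$ therefore has answer $g_\alpha$. For any other query we compute $v^*$. Either the state reached halts, and its answer can be computed directly, or the answer is $g_\alpha$. One signature of $\mu$ determines $g_\alpha$, so a signing oracle suffices to run the learner.

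With probability at least $7/8$, the hypothesis predicts $sign(\alpha,\mu)\cdot\xi$ with error at most $1/8$. For at least half of all $\mu$, its error over $\xi$ is then at most $1/4$. For such $\mu$ the Goldreich–Levin algorithm, followed by verification, finds the signature with probability at least $1/2$. A random $\mu$ was submitted to the signing oracle with negligible probability. We have thus forged a signature with constant probability. □

The uniform distributions in theorem 4 are simple, and the universal distribution dominates them up to a polynomial factor. The programs satisfy every syntactic condition in theorem 3 of [Dzeroski et al. 1992]. If one-way functions exist, that theorem therefore does not extend to hypotheses that run on their own in polynomial time. If unique signatures exist, supplying a termination ordering does not repair it.

## 6 On the programs learned in practice

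The lower bounds use at least two recursive clauses, and rankings that give each branch of a fork almost the whole remaining height. Both features are necessary.

**Theorem 5** *The following are learnable at polynomial time cost, with no bound on width given.*

*(a) Programs with only one recursive clause whose call trees have at most $T$ nodes. No ranking is needed, and the cost is polynomial in $T$.*

*(b) Programs with a given additive ranking of height $h$.*

**Proof:** In each case we give a polynomial-time evaluator satisfying the condition of lemma 3.

(a) Expand each node with an applicable rule $(C,S)\in R$ of least $|S|$. Get stuck if there is none, or if the tree exceeds $T$ nodes. For the true skeleton, $S(y)$ is either empty or contains every index. By lemma 1 an applicable rule always exists, and the rule chosen has $S=\emptyset$ whenever $S(y)=\emptyset$. Hence $S\subseteq S(y)$ at every node. The tree is part of the target's call tree, so the evaluator is not stuck.

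(b) Expand $y$ with any applicable rule in $R$ such that $\sum_{r\in S}(\rho(\tau_r(y))+1)\le\rho(y)$, and get stuck if there is none. By induction, the tree at $x$ has at most $\rho(x)+1$ nodes. For the true skeleton, lemma 1 supplies a suitable rule at every node. □

Džeroski et al. list five definitions learned by existing systems: *less_than*, *multiply*, *choose*, *member* and *quicksort*. Each has one recursive clause. The first four fit definition 2 with all arguments as inputs. The last fits it with the sorted list as output and its final two literals exchanged. With natural numbers written in unary, their call trees have polynomial size, so part (a) covers all five. For terminating programs, it replaces Cohen's base-case oracle by ordinary queries to the target, and allows recursive literals with output variables.

Part (b) identifies information that is sufficient for efficiency when there are several recursive clauses. The ranking should be a budget that the calls share. For *quicksort*, twice the length of the input list is such a ranking.

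## 7 Further work

The query cost is determined up to polynomial factors, but the time cost only up to a square. Closing the gap from above would require an efficient substitute for the set of controllers in theorem 2.

Our upper bounds assume a bounded number of recursive literals and no nesting, while the lower bounds hold even with these restrictions. With nesting, the input of a call may be unknown until another has been evaluated, so algorithm 1 cannot look ahead. We do not know whether subexponential time suffices in that case.

Finally, our hypotheses are procedures and need not be programs of the target class. This makes the lower bounds independent of representation. It leaves open the cost of learning a short program that a standard PROLOG interpreter runs quickly.

## Appendix

### Cryptographic facts used in theorem 4

Using cryptography to make membership queries useless goes back to [Goldreich et al. 1986] and [Angluin and Kharitonov 1995]. Checking a stored secret before using it, as our consistency test does, is an idea from tamper-proof security [Gennaro et al. 2004].

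**Committed pseudorandom functions.** If one-way functions exist, so do pseudorandom functions $F_\kappa:\{0,1\}^n\to\{0,1\}$ with $n$-bit keys [Goldreich et al. 1986, Hastad et al. 1999]. So does a commitment scheme $com_\eta(\kappa;\omega)$ with a public random string $\eta$ and private coins $\omega$ [Naor 1991]. Commitments to different keys are computationally indistinguishable. For all but a negligible fraction of $\eta$, no string is a commitment to two different keys.

Put $\alpha=(\kappa,\omega,\eta)$, $pub(\alpha)=(\eta,com_\eta(\kappa;\omega))$ and $F(\alpha,u)=F_\kappa(u)$. Two properties follow.

(i) Except with negligible probability over $\alpha$, every $\alpha'$ with $pub(\alpha')=pub(\alpha)$ satisfies $F(\alpha',\cdot)=F(\alpha,\cdot)$.

(ii) Suppose a circuit of polynomial size is given $pub(\alpha)$ and an oracle for $F(\alpha,\cdot)$, and receives a uniform $u$ after its last oracle call. Then it predicts $F(\alpha,u)$ with probability at most $1/2+o(1)$.

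Property (i) is the binding property of the commitment. For (ii), first replace the commitment by one to $0^n$, and then replace $F_\kappa$ by a random function. Each step changes the success probability negligibly. In the resulting experiment, $u$ is unqueried except with negligible probability, and its value is then a fair coin.

**Unique signatures.** A unique signature scheme consists of deterministic polynomial-time functions $pub$, $sign$ and $verify$, with key and signature lengths determined by $n$. For every secret string $\alpha$ and message $\mu\in\{0,1\}^n$, the test $verify(pub(\alpha),\mu,\sigma)$ holds exactly when $\sigma=sign(\alpha,\mu)$. For uniform $\alpha$, no circuit of polynomial size, given $pub(\alpha)$ and a signing oracle, can sign a message it has not submitted with more than negligible probability. See [Lysyanskaya 2002] for a construction under a Diffie–Hellman-type assumption.

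**The Goldreich–Levin algorithm.** Given a possibly randomized procedure that returns $\sigma\cdot\xi$ with probability at least $3/4$ for uniform $\xi\in\{0,1\}^{n'}$, one can compute, in polynomial time and with polynomially many calls to it, a list that contains $\sigma$ with probability at least $1/2$ [Goldreich and Levin 1989].
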